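\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hk}{\mathcal{H}}
\DeclareMathOperator{\abs}{abs}
\numberwithin{equation}{section}

\begin{document}

\title[A Root Condition for Carleman Linearization]
{A Root Condition for Stability and Global Convergence of Carleman Linearization away from an Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When Carleman linearization is centred at a point that is not an equilibrium, its finite sections are not triangular, and they may have spurious eigenvalues whose real parts grow linearly with the truncation order. To an autonomous system on $\C^d$ with an entire governing field we attach a compact set $\Sigma$, defined by a root condition in one variable. We prove that $\Sigma$ lies in the closed left half-plane if and only if linear growth of the real parts is excluded under all degree-preserving perturbations of vanishing relative size. In that case the first block converges exponentially on every bounded time range, in every centred ball smaller than the largest one on which the complex flow exists. If $\Sigma$ lies in the open left half-plane, the same holds uniformly on $[0,\infty)$, up to the largest ball on which the flow is bounded. No invariant ball is needed. For scalar systems we determine the growth rate of the unperturbed spectral abscissa. When it vanishes and the flow is bounded near the origin, we find the exact all-time convergence rate. For $\dot x=-i(1-be^{ix})$ with $0<b\ne1$, the stability threshold is $b=2/(\pi e)$.
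\end{abstract}

\maketitle

\section{Introduction}

Carleman linearization replaces a nonlinear dynamical system by an infinite linear system for the monomials of its state. Its use in control, verification and quantum computation depends on whether finite sections of that system follow the true state for a long time. In this paper, we study this question for
\begin{equation}\label{system}
\frac{dx}{dt}=g(x)\ \ {\rm with}\ \ x(0)=x_0\in\C^d .
\end{equation}
Throughout, the governing field $g:\C^d\to\C^d$ is entire and $g(0)\ne0$. Polynomial and trigonometric polynomial fields with constant forcing are the main examples.

\medskip

If the origin is an equilibrium, the lifted state matrix is block upper triangular. Error bounds in that setting are given in \cite{Amini,Boreale,CMS24,Forets}, and the first block of a finite section is a Taylor polynomial of the flow; see for instance \cite[Lemma 23]{Das}. Convergence is then limited only by singularities of the complex flow. Chen, Motee and Sun \cite{CMS25} used such a Taylor polynomial to find the exact time range in a case study. They also observed numerically that the sections for $\dot x=a(1-be^{ix})$ converge when $b=2/3$ and $b=4/3$, although triangularity is lost, and they conjectured exponential convergence on a finite time range when $g(0)$ is small. The obstacle they identified is the form of the state matrix, an unbounded diagonal matrix times a Laurent matrix.

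Several results for $g(0)\ne0$ are known. Chen, Sun and Motee \cite{CSM26} restore triangularity with an extra variable and prove convergence of the modified scheme on a finite time range. For quadratic fields, convergence at all times holds under the dissipativity condition $R<1$ of Liu et al.\ \cite{Liu}. Jennings et al.\ \cite{Jennings} corrected its proof and extended it to arbitrary Lyapunov norms, and Wang et al.\ \cite{Wang} combined a Lyapunov transform with a shift of the centre. The conditions in \cite{Jennings,Liu} are sufficient ones, and they force the field to point inward on a sphere. They do not say what distinguishes stable sections from unstable ones, or how large the region of convergence is.

\medskip

We answer these questions with the {\bf root set} $\Sigma(g)\subset\C$. For $d=1$, it consists of those $\mu$ for which $g(x)=\mu x$ fails to have a unique and simple root of least modulus. For $d\ge2$,
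\begin{equation}\label{sigma.range}
\Sigma(g)=\bigcap_{s>0}\Big\{\frac{\langle g(x),x\rangle}{|x|^2}:\ |x|=s\Big\}.
\end{equation}
An inward-pointing field is one for which a {\bf single} radius $s$ excludes every $\mu$ in the right half-plane. The {\bf root condition}
\begin{equation}\label{root.condition}
\Sigma(g)\subset\{\Re\mu\le0\}
\end{equation}
lets the radius depend on $\mu$. Theorem \ref{stability.thm} shows that this is the exact condition for robust stability. It holds if and only if the eigenvalues of the section of order $N$ have real parts at most $o(N)$, under every degree-preserving perturbation of norm $o(N)$. Theorem \ref{convergence.thm} shows that under \eqref{root.condition} the sections converge as widely as the Taylor polynomials of the flow. On each bounded time range they converge exponentially in every centred ball smaller than the largest one on which the flow exists. If the inequality in \eqref{root.condition} is strict, they converge uniformly on $[0,\infty)$, up to the largest ball on which the flow is bounded.

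For $d=1$ we also settle the unperturbed problem. Theorem \ref{abscissa.thm} determines the linear growth rate $\alpha(g)$ of the spectral abscissa from a conformal radius. If $\alpha(g)>0$, the lifted vector diverges (Theorem \ref{divergence.thm}). If $\alpha(g)=0$ and the flow is bounded near the origin, Theorem \ref{rate.thm} gives the exact rate valid for all time ranges. For the system $\dot x=-i(1-be^{ix})$ of \cite{CMS25}, with $0<b\ne1$, stability is lost precisely when $b<2/(\pi e)$. For $b>2/(\pi e)$ the sections converge uniformly in time on every disc of radius less than $\pi$, even though no centred disc is invariant when $b>e^\pi$.

These results have limits. Our constants are not explicit and may depend on $d$. For $d\ge2$, necessity of \eqref{root.condition} is proved for robust stability, not for convergence of the unperturbed sections. For unstable sections we do not locate the time at which convergence ends, and for transcendental $g$ we prove divergence of the lifted vector, not of its first component.

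\medskip

The root set is modelled on the limiting spectrum of banded Toeplitz matrices found by Schmidt and Spitzer \cite{SS}; see also \cite{BG}. The sets intersected in \eqref{sigma.range} are numerical ranges of holomorphic maps in the sense of Harris \cite{Harris}. We borrow exponential weights that depend on the spectral parameter from the theory of absolute spectra \cite{Sandstede}, and the freezing of coefficients from the method of limit operators \cite{RRS}. Perturbations of single entries of Toeplitz matrices are studied in \cite{BES}. Here the spectral parameter seen at degree $k$ is $\lambda/k$, so the weight has to change with the degree. Comparing two such weights yields convergence.

\smallskip

The paper is organized as follows. Section \ref{carleman.sec} describes the finite sections and the root set. Section \ref{main.sec} states the results in arbitrary dimension, Section \ref{scalar.sec} treats scalar systems, and Section \ref{case.sec} contains the case study. The longer proofs are in the appendices.

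\section{Carleman Linearization and the Root Set}\label{carleman.sec}

In this section, we write the finite sections as operators on polynomials and define $\Sigma(g)$.

Let $\langle x,y\rangle=\sum_jx_j\bar y_j$. We write $\Sph$ for the unit sphere, $B_r$ for the closed ball of radius $r$ about the origin, $H_\beta=\{\Re\mu>\beta\}$, and $\phi_t$ for the flow of \eqref{system}. Expand $g=\sum_{n\ge0}g_n$ into homogeneous parts and set $G_n=\max_\Sph|g_n|$, so that $G_n^{1/n}\to0$. Let $\Hk_k$ be the space of homogeneous polynomials of degree $k$, let $\Pi_k$ extract the part of degree $k$ of a power series, and put $P_N=\Pi_0+\dots+\Pi_N$. Constants $C$ are independent of $N$.

Along solutions, $\frac{d}{dt}\psi(x)=(L\psi)(x)$, where $L=g\cdot\nabla$. Taking for $\psi$ all nonconstant monomials gives the {\bf Carleman linearization}. Discarding monomials of degree above $N$ gives its {\bf finite-section approximation}
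\begin{equation}\label{section}
\frac{d{\bf x}_N}{dt}={\bf A}_N{\bf x}_N+{\bf a}_N,
\end{equation}
whose initial vector lists the monomials of $x_0$. Its blocks are denoted by $x_{k,N}$, $1\le k\le N$. Let $L_N=P_NL$ act on polynomials of degree at most $N$. The entry of ${\bf x}_N(t)$ indexed by a monomial $\psi$ is $(e^{tL_N}\psi)(x_0)$, since these functions solve \eqref{section}. The transpose of ${\bf A}_N$ is the matrix of
$$\A_N=(P_N-\Pi_0)L\quad{\rm on}\quad \Hk_1\oplus\dots\oplus\Hk_N .$$
As $L_N1=0$, we have $\Pi_ke^{tL_N}\Pi_j=\Pi_ke^{t\A_N}\Pi_j$ for $j,k\ge1$.

We use the norm $\|\cdot\|$ of $L^2(\Sph)$ with normalized measure. The monomials $x^\nu$ are orthogonal, with $\|x^\nu\|^2=(d-1)!\,\nu!/(|\nu|+d-1)!$ \cite[Section 1.4]{Rudin}. For $u\in\Hk_k$ this gives $\max_\Sph|u|\le(k+1)^{d/2}\|u\|$ and $\|\nabla u\|^2=k(k+d-1)\|u\|^2$. By Euler's identity, $\|\nabla u-k\bar xu\|^2=k(d-1)\|u\|^2$. Hence
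\begin{equation}\label{symbol}
\|g_n\cdot\nabla u\|\le\sqrt d\,kG_n\|u\|\quad{\rm and}\quad
\|g_n\cdot\nabla u-k\langle g_n(x),x\rangle u\|\le\sqrt{dk}\,G_n\|u\| .
\end{equation}
In particular $\|\A_N\|\le CN$.

\medskip

For $\mu\in\C$ and $v\in\Sph$, consider the entire function
$$F_{\mu,v}(\omega)=\mu\omega-\langle g(\omega v),v\rangle,\quad\omega\in\C .$$
We say that $\mu\notin\Sigma(g)$ if there is $s>0$ such that, for every $v\in\Sph$, the function $F_{\mu,v}$ has no zero on $|\omega|=s$ and exactly one zero, counted with multiplicity, in $|\omega|<s$. By Rouch\'e's theorem $\Sigma(g)$ is compact. For $d=1$ this is the set described in the introduction. For $d\ge2$, note that $F_{\mu,v}(\omega)/\omega=\mu-\langle g(x),x\rangle/|x|^2$ at $x=\omega v$. If this function has no zero on the simply connected sphere $|x|=s$, its winding number along every loop is zero. This proves \eqref{sigma.range}.

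For $\mu\notin\Sigma(g)$, let $z_v(\mu)$ be the smallest zero of $F_{\mu,v}$. It is holomorphic in $\mu$. Write
\begin{equation}\label{factor}
F_{\mu,v}(\omega)=(\omega-z_v(\mu))E_{\mu,v}(\omega),\qquad
\frac1{E_{\mu,v}(\omega)}=\sum_{l\ge0}\gamma_l(\mu,v)\,\omega^l,
\end{equation}
and let $\zeta_v(\mu)\in(0,\infty]$ be the least modulus of a zero of $E_{\mu,v}$. By Hurwitz's theorem, $Z=\max_v|z_v|$ and $\zeta=\min_v\zeta_v$ are continuous off $\Sigma(g)$, and $0<Z<\zeta$. As $\mu\to\infty$ we have $Z\to0$ and $\zeta\to\infty$. We fix $\mu_0\ge1$ such that $Z\le1/e$ and $\zeta\ge e$ for $|\mu|\ge\mu_0$.

\section{Stability and Convergence of the Finite-section Approximation}\label{main.sec}

In this section, we show that the root set determines the robust stability of \eqref{section}, and that robust stability implies convergence on the largest possible ball.

Let $\abs(\cdot)$ denote the largest real part of an eigenvalue. A sequence of operators $\Delta_N$ on $\Hk_1\oplus\dots\oplus\Hk_N$ is {\bf admissible} if $\Delta_N\Hk_k\subset\Hk_k$ for all $k$ and $\|\Delta_N\|=o(N)$. For $d=1$ these are the diagonal matrices with entries uniformly $o(N)$. Admissibility is unaffected by rescaling the blocks of the lifted vector. Define
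$$\alpha(g)=\max\Big(0,\limsup_{N\to\infty}\frac{\abs(\A_N)}N\Big),\qquad
\alpha^*(g)=\max\Big(0,\ \sup_{(\Delta_N)}\limsup_{N\to\infty}\frac{\abs(\A_N+\Delta_N)}N\Big),$$
where the supremum is over admissible sequences. We call the sections {\bf robustly stable} if $\alpha^*(g)=0$.

\begin{theorem}\label{stability.thm}
Let $g:\C^d\to\C^d$ be entire with $g(0)\ne0$. Then
$$\alpha^*(g)=\max\Big(0,\sup_{\mu\in\Sigma(g)}\Re\mu\Big).$$
In particular, the finite sections are robustly stable if and only if the root condition \eqref{root.condition} holds.
\end{theorem}

For $0<T\le\infty$, let $R_T$ be the supremum of all $r$ such that the solutions of \eqref{system} starting in $B_r$ exist and are uniformly bounded on $[0,T]$. Here $[0,\infty]$ stands for $[0,\infty)$, and $R_T=0$ if there is no such $r$.

\begin{theorem}\label{convergence.thm}
Let $g:\C^d\to\C^d$ be entire with $g(0)\neq0$. Assume either that
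\begin{itemize}
\item[(a)] $\Sigma(g)\subset\{\Re\mu\le0\}$ and $T<\infty$, or that
\item[(b)] $\Sigma(g)\subset\{\Re\mu<0\}$ and $T=\infty$.
\end{itemize}
Then $R_T>0$. For every $r<R_T$ there are $C$ and $q<1$ such that
$$|x_{1,N}(t)-x(t)|\le Cq^N$$
for all $x_0\in B_r$, all $t\in[0,T]$ and all sufficiently large $N$.
\end{theorem}

The proofs are in Appendices \ref{lemmas.app}--\ref{convergence.app}. The radius cannot be increased, since beyond $R_T$ the flow itself blows up or is unbounded. Existence of the flow for long times is a conclusion of the theorem and not a hypothesis.

\begin{remark}\label{inward.rem}
If $\Re\langle g(x),x\rangle\le0$ on some sphere $|x|=s$, then $F_{\mu,v}(\omega)/\omega$ has positive real part for $|\omega|=s$ and $\mu\in H_0$. So \eqref{root.condition} holds, and a strict inequality gives case (b). For $g(x)=F_0+F_1x+F_2x^{\otimes2}$, the condition $R<1$ of \cite{Jennings,Liu} says that the logarithmic norm of $F_1$ is less than $-\|F_0\|/s-\|F_2\|s$ for $s=|x_0|$. It is therefore contained in case (b). A linear change of variables allows any Hermitian inner product in Theorems \ref{stability.thm} and \ref{convergence.thm}, which covers the conditions $R_P<1$ of \cite{Jennings}. For $d\ge2$, the root set, the balls and the admissible perturbations all depend on this choice.
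\end{remark}

\section{Scalar Systems}\label{scalar.sec}

In this section, we take $d=1$ and $g(x)=\sum_nc_nx^n$ entire with $c_0\ne0$, and we study the unperturbed sections. Near the origin, put
$$\tau(x)=\int_0^x\frac{dy}{g(y)}\quad{\rm and}\quad e^{\lambda\tau(x)}=\sum_{n\ge0}p_n(\lambda)x^n .$$
The $p_n$ are polynomials of binomial type \cite{Roman}. Zeros of related polynomial sequences have been studied by the saddle point method in \cite{Boyer,Cheon}.

\begin{lemma}\label{determinant.lem}
With $n=N+1$,
\begin{equation}\label{determinant}
\lambda\det(\lambda-{\bf A}_N)=n!\,c_0^n\,p_n(\lambda)\quad{\rm and}\quad
nc_0(\lambda-L_N)^{-1}x^N=\sum_{k=0}^N\frac{p_k(\lambda)}{p_n(\lambda)}x^k .
\end{equation}
If $\psi$ is a polynomial, $R_t>0$, and $\psi\circ\phi_s=\sum_ka_k(s)x^k$, then
\begin{equation}\label{error}
P_N(\psi\circ\phi_t)-e^{tL_N}P_N\psi=nc_0\int_0^ta_n(s)\,e^{(t-s)L_N}x^N\,ds .
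\end{equation}
\end{lemma}

\begin{proof}
Every power series $u=\sum u_kx^k$ satisfies $P_NLu=L_NP_Nu+nc_0u_nx^N$. For $u=\psi\circ\phi_t$ we have $\partial_tu=Lu$, and \eqref{error} follows. For $u=e^{\lambda\tau}$ we have $Lu=\lambda u$, which gives the second identity in \eqref{determinant}. The matrix of $\lambda-L_N$ has entries $-kc_0$ in the positions $(k-1,k)$ and zeros above them. By Cramer's rule, the constant term of $(\lambda-L_N)^{-1}x^N$ is $N!c_0^N/\det(\lambda-L_N)$. Since $p_0=1$, the first identity follows.
\end{proof}

In the norm $\sum|u_k|r^k$, the operator $L_N$ has norm at most $C_rN$. So \eqref{error} bounds the error on $B_r\times[0,T]$ by $CN(r/R)^Ne^{C_rNT}$ whenever $r<R<R_T$. For small $T$, this gives the short-time convergence conjectured in \cite{CMS25}. Long times require the spectrum.

For $\mu\ne0$, let $X_\mu(w)$ be the inverse of $w=xe^{-\mu\tau(x)}$ near the origin, and let $\rho(\mu)$ be the radius of convergence of its Maclaurin series. We shall see that $X_\mu$ is univalent, so $\rho(\mu)$ is the conformal radius of its image. For large $|\mu|$, let $z(\mu)$ be the small root of $g(x)=\mu x$.

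\begin{theorem}\label{abscissa.thm}
For $\beta\ge0$, the following are equivalent.
\begin{itemize}
\item[(i)] $\alpha(g)\le\beta$.
\item[(ii)] $\ln\rho$ is harmonic on $H_\beta$.
\item[(iii)] $z$ and $\tau\circ z$ continue holomorphically from large $\mu$ to $H_\beta$, and $\rho(\mu)=|z(\mu)e^{-\mu\tau(z(\mu))}|$ there.
\end{itemize}
\end{theorem}

In the next two theorems $1\le m\le\infty$ is the number of components observed, and $x_{k,N}=0$ for $k>N$.

\begin{theorem}\label{divergence.thm}
Let $\alpha(g)>0$. Suppose that $m=\infty$, or that $g$ is a polynomial with $2\le\deg g\le m+1$. Then for every $r>0$ there is $c>0$ such that
$$\limsup_{N\to\infty}\Big(\sup_{x_0\in B_r}\sup_{k\le m}|x_{k,N}(T)|\Big)^{1/N}\ge c\,e^{\alpha(g)T}\quad{\rm for\ all}\ T>0 .$$
\end{theorem}

Fix $M>0$ and consider the lifting $\Psi(x)=[(x/M)^k]_{k=1}^m$ with the supremum norm. Let $R_\Psi$ be the supremum of all $R$ such that $\Psi\circ\phi_t$ is defined and bounded on $B_R$, uniformly in $t\ge0$. For finite $m$ this is $R_\infty$. Suppose that $0<r<R_\Psi$, and define the convergence rate
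$$q(T)=\limsup_{N\to\infty}\Big(\sup_{0\le t\le T}\ \sup_{x_0\in B_r}\ \sup_{k\le m}M^{-k}|x_{k,N}(t)-x(t)^k|\Big)^{1/N}.$$
For $\mu\in H_0$, let $\rho_\Psi(\mu)\ge R_\Psi$ be the radius of convergence of the Maclaurin series of
$$w\longmapsto\int_0^\infty\big[\Psi(\phi_t(we^{-\mu t}))-\Psi(\phi_t(0))\big]\,dt,$$
and set
$$\Lambda(\mu)=\rho(\mu)\sup_{0<\theta\le1}\Big(\frac r{\rho(\mu/\theta)}\Big)^\theta,\qquad
\Gamma=\max\Big(\frac r{R_\Psi},\ \sup_{\mu\in H_0}\frac{\Lambda(\mu)}{\rho_\Psi(\mu)}\Big).$$
The number $\Gamma$ is defined by the flow alone, with no reference to the sections.

\begin{theorem}\label{rate.thm}
If $\alpha(g)=0$ and $0<r<R_\Psi$, then $\sup_{T<\infty}q(T)=\Gamma$. If also $r\ge\sup_{H_0}|z|$, then $\Gamma=r/R_\Psi$.
\end{theorem}

The three theorems are proved in Appendix \ref{scalar.app}. Together they give a necessary and sufficient condition for global convergence.

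\begin{corollary}
Let $0<r<R_\Psi$, and let $m=\infty$ or let $g$ be a polynomial with $2\le\deg g\le m+1$. Then $\sup_{T<\infty}q(T)<1$ if and only if $\ln\rho$ is harmonic on $H_0$ and $\Gamma<1$.
\end{corollary}

\section{A Case Study}\label{case.sec}

In this section, we treat the system $\dot x=a(1-be^{ix})$ of \cite{CMS25} with $a=-i$, and then all scalar quadratic fields.

\begin{theorem}\label{case.thm}
Let $g(x)=-i(1-be^{ix})$ with $0<b\ne1$. Then $R_\infty=\pi$, and the following hold.
\begin{itemize}
\item[(i)] If $b>2/(\pi e)$, then $x_{1,N}$ converges exponentially to $x$, uniformly on $B_r\times[0,\infty)$, for every $r<\pi$.
\item[(ii)] If $b=2/(\pi e)$, the same holds on $B_r\times[0,T]$ for every $T<\infty$.
\item[(iii)] $\alpha(g)>0$ if and only if $b<2/(\pi e)$.
\end{itemize}
\end{theorem}

\begin{proof}
The rotation $y=ix$ turns the system into $\dot y=1-be^y$, whose solutions satisfy $e^{-y(t)}=b+(e^{-y_0}-b)e^{-t}$. They are uniformly bounded for $y_0$ in a compact subset of $|\Im y_0|<\pi$, and the solution with $y_0=i\pi$ blows up. So $R_\infty=\pi$. Put $h(y)=(1-be^y)/y$. For $y=\xi+i\eta$,
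\begin{equation}\label{realpart}
|y|^2\,\Re h(y)=\xi-be^\xi(\xi\cos\eta+\eta\sin\eta).
\end{equation}

\emph{The range $2/(\pi e)\le b<1$.} Consider the circle $|y|=s$ with $s^2=1+\pi^2/4$. Where $\xi\le0$, the expression \eqref{realpart} is negative. Where $\xi>0$, it equals $\xi(1-bJ)$ with $J=e^\xi(\cos\eta+\xi^{-1}\eta\sin\eta)$. Along the circle,
$$\frac{dJ}{d\eta}=s^2e^\xi\xi^{-3}(1-\xi)\sin\eta .$$
Thus $J$ has its minimum $\pi e/2$ at $y=1\pm i\pi/2$. By Remark \ref{inward.rem}, the root condition holds, and it is strict if $b>2/(\pi e)$.

\emph{The range $b>1$.} Let $\Re\mu\ge0$. In the strip $|\eta|\le\pi/2$, the expression \eqref{realpart} is negative on the two edges and for $\xi<-\ln b$. It is also negative for $\xi\ge0$, $y\ne0$, since there $\xi\cos\eta+\eta\sin\eta$ is positive and at least $\min(\xi,1)$. By the argument principle on long rectangles, $h(y)=\mu$ has exactly one root $y_1=\xi_1+i\eta_1$ in the strip. It is simple, with $\xi_1<0$ and $|\eta_1|<\pi/2$.

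Let $y_2=\xi_2+i\eta_2$ be another root, so that $|\eta_2|>\pi/2$, and write $\delta=y_2-y_1=p+iq$. We claim that $|y_2|>|y_1|$. This is clear if $p\le0$, which includes the case $\mu=0$. If $p>0$, the equations $be^{y_j}=1-\mu y_j$ give $y_1+y_2=2/\mu+\delta\coth(\delta/2)$. Taking real parts,
$$|y_2|^2-|y_1|^2=2p\,\Re\frac1\mu+\frac{p^2\sinh p+pq\sin q}{\cosh p-\cos q}+\eta_2^2-\eta_1^2 .$$
This is positive if $|q|\le\pi$. If $|q|>\pi$, the inequality $\cosh p-\cos q\ge2p|\sin(q/2)|$ gives
$$\frac{p\,|q\sin q|}{\cosh p-\cos q}\le|q\cos(q/2)|\le\frac{|q|(|q|-\pi)}2<q(q+2\eta_1)=\eta_2^2-\eta_1^2 .$$
The claim follows, and $\mu\notin\Sigma(g)$. Theorems \ref{stability.thm} and \ref{convergence.thm} now give (i), (ii), and $\alpha(g)=0$ for $b\ge2/(\pi e)$.

\emph{The range $b<2/(\pi e)$.} Follow the path that runs along $(0,1]$, then vertically to $1+i\pi$, and then horizontally to $+\infty+i\pi$. By \eqref{realpart}, $\Re h>0$ on it, because $\cos\eta+\eta\sin\eta\le\pi/2$ on $[0,\pi]$. If $\alpha(g)=0$, then $z$ is holomorphic on $H_0$ by Theorem \ref{abscissa.thm}. The identity $z(h(y))=y$, valid for small $y>0$, then persists along the path. At the far end both $y$ and $h(y)$ tend to infinity, whereas $z(\mu)\to0$ as $\mu\to\infty$. Hence $\alpha(g)>0$.
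\end{proof}

The values $b=2/3$ and $b=4/3$ simulated in \cite{CMS25} fall under (i). For $b>e^\pi$, every solution starting in $|x_0|<\pi$ leaves that disc, since it tends to $i\ln b$. No centred disc is then invariant. So the root condition is strictly weaker than the inward-pointing condition of Remark \ref{inward.rem}.

\begin{corollary}
Let $g(x)=c_0+c_1x+c_2x^2$ with $c_0c_2\ne0$. Then
$$\alpha(g)=\alpha^*(g)=\max\big(0,\ \Re c_1+2|\Re\sqrt{c_0c_2}|\big).$$
There is $r>0$ such that $x_{1,N}\to x$ uniformly on $B_r\times[0,T]$ for every $T<\infty$ if and only if this number is zero.
\end{corollary}

\begin{proof}
The roots of $g(x)=\mu x$ have product $c_0/c_2$. So $\Sigma(g)$ is the image of the circle $|x|^2=|c_0/c_2|$ under $g(x)/x$, which is the segment with endpoints $c_1\pm2\sqrt{c_0c_2}$. Since $(2c_2z+c_1-\mu)^2=(\mu-c_1)^2-4c_0c_2$, the function $z$ is not holomorphic at either endpoint. Theorems \ref{stability.thm} and \ref{abscissa.thm} give the formula. If its value is zero, the disc bounded by that circle is invariant and Theorem \ref{convergence.thm} applies. Otherwise Theorem \ref{divergence.thm} applies with $m=1$.
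\end{proof}

This also covers the direct Fourier lifting set aside in \cite{CMS25}, for $\dot x=f_{-1}e^{-ix}+f_0+f_1e^{ix}$ with $f_{-1}f_1\ne0$. Its equations for $e^{inx}$, $1\le n\le N$, form the Carleman section of $\dot y=i(f_{-1}+f_0y+f_1y^2)$. For these equations the criterion reads $\Im f_0\ge2|\Im\sqrt{f_{-1}f_1}|$.

\appendix

\section{Two Lemmas}\label{lemmas.app}

In this appendix, we bound the gap between the roots from below and prove the resolvent estimate behind Theorems \ref{stability.thm} and \ref{convergence.thm}.

\begin{lemma}\label{gap.lem}
Let $\beta\ge0$. Suppose that all $z_v$ continue holomorphically from large $\mu$ to $H_\beta$, and define $E_{\mu,v}$ and $\zeta_v$ there as in \eqref{factor}. If $E_{\mu,v}(0)\ne0$ and $|z_v|\le\zeta_{v'}$ on $H_\beta$ for all $v,v'\in\Sph$, then
$$\ln\frac{\zeta_{v'}(\mu)}{|z_v(\mu)|}\ge\min\Big(1,\frac{\Re\mu-\beta}{\mu_0}\Big),\quad\mu\in H_\beta .$$
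\end{lemma}

\begin{proof}
We have $\ln(|z_v|/\zeta_{v'})=\limsup_l\,l^{-1}\ln|z_v^l\gamma_l(\mu,v')|$. The functions on the right are subharmonic and locally uniformly bounded above. By Fatou's lemma, the continuous function $\min(1,\ln(\zeta_{v'}/|z_v|))$ is superharmonic. It is nonnegative and equals $1$ for $|\mu|\ge\mu_0$. Apply the minimum principle on $H_\beta\cap\{|\mu|<\mu_0\}$.
\end{proof}

Off $\Sigma(g)$, define
$$\chi=\min\big(1,\ln(\zeta/Z)\big),\qquad s_-=\min\big(\max(1,Ze^{\chi/3}),\ \zeta e^{-2\chi/3}\big),\qquad s_+=s_-e^{\chi/3}.$$
These functions are continuous, they are constant for $|\mu|\ge\mu_0$, and $Z<s_-<s_+<\zeta$. Let $\beta\ge0$ be such that $\Sigma(g)\subset\{\Re\mu<\beta\}$, and choose $S$ with $1/S\le s_\pm\le S$ on $\{\Re\mu\ge\beta\}$. For $\Re\lambda\ge\beta N$, put
$$w_k^\pm=\prod_{j=1}^ks_\pm(\lambda/j)\quad{\rm and}\quad\|u\|_\pm=\max_{1\le k\le N}w_k^\pm\|\Pi_ku\| .$$
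By \eqref{symbol}, $\|\A_N\|_\pm\le CN$.

\begin{lemma}\label{resolvent.lem}
Let $\beta\ge0$ and $\Sigma(g)\subset\{\Re\mu<\beta\}$. For all large $N$ and all $\lambda$ with $\Re\lambda\ge\beta N$, the operator $\lambda-\A_N$ is invertible and $\|(\lambda-\A_N)^{-1}\|_\pm\le C/(1+|\lambda|)$.
\end{lemma}

\begin{proof}
Fix a sign, and drop it from $s$ and $w_k$. Suppose the lemma fails. Then there are $N\to\infty$, and $\lambda,u,\kappa$ depending on $N$, such that $\|(\lambda-\A_N)u\|_\pm\to0$ while the polynomials $y_k=(|\lambda|+k)w_k\Pi_ku$ satisfy $\max_k\|y_k\|=\|y_\kappa\|=1$. Put $y_k=0$ outside $1\le k\le N$. Uniformly in $1\le k\le N$,
\begin{equation}\label{row}
\frac{\lambda\,y_k}{|\lambda|+k}-\sum_{n:\ 1\le k+1-n\le N,\ n\ge0}\frac{w_k}{w_{k+1-n}}\,\frac{g_n\cdot\nabla y_{k+1-n}}{|\lambda|+k+1-n}\longrightarrow0\quad{\rm in}\ L^2(\Sph).
\end{equation}
The term of index $n$ has norm at most $\sqrt d\,S^{n+1}G_n$, which is summable. After passing to a subsequence, one of three cases occurs.

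\emph{Case 1: $\lambda/\kappa\to\infty$.} For $k=\kappa$, the first term of \eqref{row} has norm tending to $1$, and the sum is $O(\kappa/|\lambda|)$. This is impossible.

\emph{Case 2: $\kappa\to\infty$ and $\lambda/\kappa\to\mu\in\C$.} Put $s=s(\mu)$ and $m=N-\kappa$. For $v\in\Sph$, define
$$Y(\omega)=\sum_{i\le m}y_{\kappa+i}(v)\,\omega^i\quad{\rm and}\quad
\sum_if_i(v)\,\omega^i=\frac{F_{\mu,v}(s\omega)}{s\omega}\,Y(\omega).$$
Thus $f_i=\mu y_{\kappa+i}-\sum_ns^{n-1}\langle g_n(v),v\rangle y_{\kappa+i+1-n}$, and the norms $\|f_i\|$ are uniformly bounded. By \eqref{symbol}, \eqref{row} and dominated convergence, ${\bf 1}_{i\le m}\|f_i\|\to0$ for each fixed $i$. By \eqref{factor},
$$\Big(1-\frac{z_v}{s\omega}\Big)Y(\omega)=\frac1{E_{\mu,v}(s\omega)}\sum_if_i(v)\,\omega^i .$$
The left side has no powers above $m$. Solving for the constant term of $Y$ gives
$$y_\kappa(v)=\sum_{j=0}^m\Big(\frac{z_v}s\Big)^j\sum_{i\le j}\gamma_{j-i}(\mu,v)\,s^{j-i}f_i(v).$$
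Since $Z<s<\zeta$, there is $\vartheta<1$ with $|z_v|/s\le\vartheta$ and $|\gamma_l|s^l\le C\vartheta^l$ for all $v$. Hence $1=\|y_\kappa\|\le C\sum_{i\le m}\vartheta^{|i|}\|f_i\|\to0$, which is impossible.

\emph{Case 3: $\kappa$ is constant and $\lambda$ converges.} This requires $\beta=0$. Cases 1 and 2 already prove the lemma for $|\lambda|\ge\lambda_0$, with some $\lambda_0>0$. We use this to find a stable equilibrium in the open ball $\Omega$ of radius $s(0)$.

As $0\notin\Sigma(g)$, the function $\langle g(x),x\rangle$ has a continuous logarithm $\varphi$ on $\partial\Omega$. The fields $e^{-t\varphi}g$, $0\le t\le1$, have no zero on $\partial\Omega$, and the last one points outward. So $g$ has degree one in $\Omega$. Being holomorphic, it has exactly one zero $x^*$ in $\Omega$, and $Dg(x^*)$ is invertible. The operator $L$ acts on the jets of order $n$ at $x^*$. Its eigenvalues there are the sums of at most $n$ eigenvalues of $Dg(x^*)$.

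Suppose that an eigenvalue $\eta$ of $Dg(x^*)$ has $\Re\eta\ge0$, and take $n$ with $|n\eta|\ge\lambda_0$. For a polynomial $\psi$ with $\psi(0)=0$, the polynomials $(n\eta-\A_N)^{-1}\psi$ are bounded in the weighted norm, and $w_k^{1/k}\to s(0)$. A subsequence converges coefficientwise to a function $u$, holomorphic in $\Omega$, for which $(n\eta-L)u-\psi$ is constant. Constants are also in the range of $n\eta-L$. So $n\eta-L$ is onto on the jets of order $n$, although $n\eta$ is an eigenvalue. Thus all eigenvalues of $Dg(x^*)$ have negative real parts.

Now pass to a coefficientwise limit in \eqref{row}. We obtain $\lambda$ with $\Re\lambda\ge0$ and a nonconstant $u$, holomorphic in $\Omega$, for which $(\lambda-L)u$ is constant. Then $\tilde u=u-u(x^*)$ satisfies $L\tilde u=\lambda\tilde u$. The lowest Taylor term of $\tilde u$ at $x^*$ shows that $\lambda$ is a nonempty sum of eigenvalues of $Dg(x^*)$. This contradicts $\Re\lambda\ge0$.
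\end{proof}

\section{Proof of Theorem \ref{stability.thm}}\label{stability.app}

Let $\beta>0$ and $\Sigma(g)\subset\{\Re\mu<\beta\}$. An admissible sequence satisfies $\|\Delta_N\|_-=\|\Delta_N\|=o(N)$. By Lemma \ref{resolvent.lem}, $\lambda-\A_N-\Delta_N$ is invertible for $\Re\lambda\ge\beta N$ and large $N$. Hence $\alpha^*(g)\le\beta$.

Conversely, put $\beta=\alpha^*(g)$. We show in three steps that $H_\beta$ does not meet $\Sigma(g)$. Write
$$Q_{jk}(\mu)=N\,\Pi_j(N\mu-\A_N)^{-1}\Pi_k .$$

\emph{Step 1: bounds.} For every compact $K\subset H_\beta$ there is $C_K$ such that
\begin{equation}\label{loop}
\|Q_{kk}(\mu)\|\le C_K\quad{\rm and}\quad\|Q_{jk}(\mu)\|\,\|Q_{kj}(\mu)\|\le C_K
\end{equation}
for large $N$, all $\mu\in K$ and all $j,k$. Indeed, the resolvent exists because $\Delta_N=0$ is admissible. Choose unit vectors $p,q\in\Hk_k$ with $Q_{kk}p=\sigma q$, where $\sigma=\|Q_{kk}\|$. If $\sigma\neq0$, then $N\mu$ is an eigenvalue of $\A_N+(N/\sigma)\langle\cdot,q\rangle p$, with eigenvector $(N\mu-\A_N)^{-1}p$. If the first bound failed, these perturbations would give an admissible sequence contradicting the choice of $\beta$.

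For $j\ne k$, choose unit vectors $p_j,q_j\in\Hk_j$ and $p_k,q_k\in\Hk_k$ with $Q_{jk}p_k=\|Q_{jk}\|q_j$ and $Q_{kj}p_j=\|Q_{kj}\|q_k$. The $2\times2$ matrix $[\langle Q_{ab}p_b,q_a\rangle]_{a,b\in\{j,k\}}$ has bounded diagonal. If the second bound failed, its determinant, and hence one of its eigenvalues $\sigma$, would be unbounded. But $N\mu$ is an eigenvalue of $\A_N+(N/\sigma)\sum_a\langle\cdot,q_a\rangle p_a$, which gives the same contradiction.

\emph{Step 2: limits for large $\mu$.} Fix $v\in\Sph$ and let $\psi_k$ be $\langle x,v\rangle^k$ divided by its norm. For fixed $n$,
$$\big\|k^{-1}g_n\cdot\nabla\psi_k-\langle g_n(v),v\rangle\psi_{k+n-1}\big\|\to0\quad{\rm as}\ k\to\infty .$$
To see this, rotate $v$ to the first coordinate vector. The ratio $\|x^\nu x_1^{k-1}\|/\|x_1^k\|$ tends to $1$ if $x^\nu$ is a power of $x_1$, and to $0$ otherwise.

Let $\mathcal T$ act on square-summable series in nonpositive powers of $\omega$, by multiplying by $\langle g(\omega v),v\rangle/\omega$ and deleting positive powers. Identify $\omega^{-j}$ with $\psi_{N-j}$. By the limit above and $\|\A_N\|\le CN$, each fixed matrix entry of each power of $\A_N/N$ tends to the corresponding entry for $\mathcal T$. By the Neumann series, the same holds for the resolvents when $|\mu|$ is large. From \eqref{factor},
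$$(\mu-\mathcal T)^{-1}\omega^{-j}=(1-z_v/\omega)^{-1}\sum_{l=0}^j\gamma_l(\mu,v)\,\omega^{l-j}.$$
Therefore, for large $|\mu|$ and fixed $l\ge0$,
\begin{equation}\label{limits}
\langle Q_{N-l,N}\psi_N,\psi_{N-l}\rangle\to\gamma_0(\mu,v)z_v^l\quad{\rm and}\quad
\langle Q_{N,N-l}\psi_{N-l},\psi_N\rangle\to\gamma_l(\mu,v).
\end{equation}

\emph{Step 3: continuation.} By \eqref{loop}, \eqref{limits} with $l=0$, and Vitali's theorem, $\gamma_0(\cdot,v)$ continues holomorphically to $H_\beta$, with $|\gamma_0|\le C_K$ on $K$. Hence $z_v=\langle g(0),v\rangle\gamma_0$ continues too, and it remains a zero of $F_{\mu,v}$. So $E_{\mu,v}$ continues, the identity $E_{\mu,v}(0)\gamma_0=1$ persists, and all $\gamma_l$ continue.

Multiply the first sequence in \eqref{limits} for $v$ by the second for $v'$. By \eqref{loop} and Vitali's theorem,
$$|\gamma_0(\mu,v)\,z_v(\mu)^l\,\gamma_l(\mu,v')|\le C_K\quad{\rm for\ all}\ l\ge0\ {\rm and}\ \mu\in K .$$
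Since $\gamma_0\ne0$, this gives $|z_v|\le\zeta_{v'}$. The number $\sup_v|z_v|$ is positive and finite, so Lemma \ref{gap.lem} yields $\sup_v|z_v|<\inf_{v'}\zeta_{v'}$ on $H_\beta$. Any $s$ between these two numbers shows that $\mu\notin\Sigma(g)$. \qed

\section{Proof of Theorem \ref{convergence.thm}}\label{convergence.app}

We prove exponential convergence on a small ball and a subexponential bound on a large ball, and then interpolate.

In case (a), take $0<\beta<1$ and put $\sigma=\beta N$. In case (b), take $\beta=0$ and put $\sigma=-\delta$. Here $0<\delta\le1/2$ is so small that Lemma \ref{resolvent.lem} extends by a Neumann series to $-\delta\le\Re\lambda\le0$, with the weights of $i\Im\lambda$. In both cases
\begin{equation}\label{identity}
(\lambda-\A_N)^{-1}=\frac1{\lambda+1}+\frac1{\lambda+1}(\lambda-\A_N)^{-1}(\A_N+1).
\end{equation}
Laplace inversion along $\Re\lambda=\sigma$ gives, for large $N$,
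\begin{equation}\label{semigroup}
\|\Pi_ke^{t\A_N}\Pi_j\|\le CNS^{|j-k|}e^{\sigma t},\quad t\ge0 .
\end{equation}
Let $\psi$ be a coordinate function and $u^N(t)=e^{tL_N}\psi$.

\emph{Step 1: a small ball.} For $\Re\lambda=\sigma$, put $U_N=(\lambda-\A_N)^{-1}\psi$ and $V=\Pi_NU_N$. Since $\|(\A_N+1)\psi\|_+\le C$, identity \eqref{identity} gives $\|V\|\le C(1+|\lambda|)^{-2}/w_N^+$. The equations of degree below $N$ give
$$U_N-U_{N-1}=V+(\lambda-\A_{N-1})^{-1}(g_0\cdot\nabla V).$$
Now apply Lemma \ref{resolvent.lem} with the other weight:
$$\|U_N-U_{N-1}\|_-\le\frac{CN}{(1+|\lambda|)^2}\,\frac{w_N^-}{w_N^+},\qquad
\frac{w_N^-}{w_N^+}=\exp\Big(-\frac13\sum_{j=1}^N\chi(\lambda/j)\Big).$$
In case (b), $\lambda$ is replaced by $i\Im\lambda$ in the last sum. We claim that $w_N^-/w_N^+\le Ce^{-\epsilon N}$. In case (b) this holds with $\epsilon=\frac13\inf_{\Re\mu\ge0}\chi>0$. In case (a), Lemma \ref{gap.lem} on $H_0$ gives $\chi(\lambda/j)\ge\beta N/(\mu_0j)$ for $\beta N\le j\le N$. So it holds with
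$$\epsilon=\frac\beta{3\mu_0}\ln\frac1\beta,$$
and we choose $\beta$ so small that $\epsilon>\beta T$.

Laplace inversion yields $\|\Pi_k(u^N-u^{N-1})(t)\|\le CNS^ke^{\sigma t-\epsilon N}$ for $k\ge1$. The constant term of $u^N$ is the time integral of $g_0\cdot\nabla\Pi_1u^N$. With \eqref{semigroup}, it follows that the $u^N$ are bounded and converge exponentially, uniformly on $[0,T]\times B_{r_1}$, where $r_1=1/(2S)$.

\emph{Step 2: the limit is the flow.} Collect the limits for the $d$ coordinates in a vector $u(t,x)$. Passing to the limit coefficientwise gives $\partial_tu=Lu$ for $|x|<r_1$, and $u(0,x)=x$. The function $D=Lu-g\circ u$ then satisfies $\partial_tD=LD$ and $D(0,\cdot)=0$. For $|x|\le r_1/2$ and $0\le s\le s_0$, with $s_0>0$ independent of $t$, we have $D(t+s,x)=D(t,\phi_s(x))$. By the identity theorem and induction over time steps, $D\equiv0$. So $u(t,x)=\phi_t(x)$ and $R_T\ge r_1$.

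\emph{Step 3: a large ball.} Take $r<R'<R<R_T$, and put $a_k(t)=\Pi_k(\psi\circ\phi_t)$. Then $\|a_k(t)\|\le CR^{-k}$ on $[0,T]$. For $1\le k\le N$, the polynomial $y=a_1+\dots+a_k$ satisfies
$$\dot y=\A_Ny+f,\qquad y(0)=\psi,\qquad f=g_0\cdot\nabla a_{k+1}-(P_N-P_k)Ly .$$
The source $f$ has no terms of degree below $k$. By \eqref{symbol} and $G_n\le C(2\max(R,S))^{-n}$, we have $\|\Pi_{k+i}f\|\le CkR^{-k}(2S)^{-i}$ for $i\ge0$. Duhamel's formula and \eqref{semigroup} give
$$\|a_k(t)-\Pi_ku^N(t)\|\le CN^2R^{-k}\int_0^Te^{\sigma s}\,ds .$$
In case (b) the integral is $1/\delta$. In case (a), this step is valid for every $\beta\in(0,1)$, independently of the choice in Step 1. The constant term is controlled by Steps 1 and 2. So in both cases $\sup_{[0,T]\times B_{R'}}|u^N-\psi\circ\phi_t|\le e^{o(N)}$. Hadamard's three circles theorem on complex lines through the origin, together with Step 1, gives exponential convergence on $B_r$. \qed

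\section{Proofs of Theorems \ref{abscissa.thm}, \ref{divergence.thm} and \ref{rate.thm}}\label{scalar.app}

In this appendix, $d=1$. We first need a bound on $p_n(n\mu)$ that is valid for every $\mu\ne0$.

\begin{lemma}\label{conformal.lem}
For $\mu\ne0$, the function $X_\mu$ is univalent in $|w|<\rho(\mu)<\infty$. Moreover
$$\limsup_{n\to\infty}|p_n(n\mu)|^{1/n}=1/\rho(\mu)\quad{\rm and}\quad|p_n(n\mu)|\le e(2n+1)\rho(\mu)^{-n}.$$
\end{lemma}

\begin{proof}
The function $X=X_\mu$ satisfies $wX'(g(X)-\mu X)=Xg(X)$. As $xg(x)$ and $g(x)-\mu x$ have no common zero, $g(X)-\mu X$ never vanishes. So all curves $t\mapsto X(e^{-t}w)$ solve the same regular autonomous equation. If $X(w_1)=X(w_2)$, then $X(e^{-t}w_1)=X(e^{-t}w_2)$ for all $t\ge0$, and injectivity near the origin gives $w_1=w_2$. If $\rho$ were infinite, then $X(w)=w$, which is false.

The substitution $w=xe^{-\mu\tau(x)}$ in Cauchy's formula gives Lagrange's identity $wX'/X=\sum_np_n(n\mu)w^n$. This series has the same radius of convergence as $X$, since $X$ vanishes only at $0$. Koebe's distortion theorem gives $|wX'/X|\le(\rho+|w|)/(\rho-|w|)$ \cite[Chapter 2]{Duren}. Apply Cauchy's estimate on $|w|=\rho n/(n+1)$.
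\end{proof}

\begin{proof}[Proof of Theorem \ref{abscissa.thm}]
For large $|\mu|$, put $W(\mu)=ze^{-\mu\tau(z)}$ with $z=z(\mu)$. Then $W\sim c_0/(e\mu)$ and $W'/W=-\tau(z)$. Cauchy's formula on $|x|=|z|$ gives
$$I_n(\mu):=\sqrt{2\pi n}\,W^np_n(n\mu)=\sqrt{\frac n{2\pi}}\int_{-\pi}^\pi e^{-n\Phi(\theta)}d\theta,\qquad
\Phi(\theta)=i\theta-\mu\big(\tau(ze^{i\theta})-\tau(z)\big).$$
Here $\Phi(0)=\Phi'(0)=0$ and $\Phi''(0)=1-g'(z)/\mu$. As $\mu\to\infty$, $\Phi$ tends to $1+i\theta-e^{i\theta}$ with all derivatives, so $\Re\Phi\ge\theta^2/10$. Laplace's method gives, for every $J$ and uniformly for large $|\mu|$,
\begin{equation}\label{expansion}
I_n(\mu)=\sum_{j<J}\nu_j(\mu)n^{-j}+O(n^{-J}),\qquad\nu_0=(1-g'(z)/\mu)^{-1/2}.
\end{equation}
Each $\nu_j$ is a polynomial in $\nu_0$, $\mu$, $z$, $1/g(z)$ and the derivatives of $g$ at $z$. By Lemma \ref{conformal.lem}, $\rho=|W|$ for large $|\mu|$.

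(i)$\Rightarrow$(ii). By \eqref{determinant} and $\|\A_N\|\le CN$, the functions $n^{-1}\ln|p_n(n\mu)|$ are harmonic and uniformly bounded near any compact subset of $H_\beta$, once $n$ is large. They converge for large $|\mu|$. Hence they converge on $H_\beta$ to a harmonic function, which is $-\ln\rho$ by Lemma \ref{conformal.lem}.

(ii)$\Rightarrow$(iii). The function $W$ continues to a zero-free holomorphic function on $H_\beta$ with $|W|=\rho$. Then $\tau\circ z=-W'/W$ and $z=We^{-\mu W'/W}$ continue as well.

(iii)$\Rightarrow$(i). On $H_\beta$ we have $g(z)=\mu z$, so $z$ and $g(z)$ do not vanish. Differentiation gives $(\mu-g'(z))z'=-z\ne0$. Hence all $\nu_j$ continue to $H_\beta$, and $\nu_0$ has no zero. By Lemma \ref{conformal.lem}, the remainder in \eqref{expansion} is $O(n^{3/2})$ on compact subsets of $H_\beta$. It is $O(n^{-J})$ on a fixed disc. By the two-constants theorem, it is $O(n^{3/2-\vartheta J})$ on any given compact set, with $\vartheta>0$ independent of $J$. Taking $J$ large, we conclude that $I_n\to\nu_0$ uniformly on $\Re\mu\ge\beta'$, for each $\beta'>\beta$. So $p_n(n\mu)$ has no zero there for large $n$, and (i) follows from \eqref{determinant}.
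\end{proof}

The last paragraph also shows that, for $\beta>\alpha(g)$ and large $n$,
\begin{equation}\label{twosided}
C^{-1}\le\sqrt k\,|p_k(\lambda)|\,\rho(\lambda/k)^k\le C\quad{\rm for}\ 1\le k\le n\ {\rm and}\ \Re\lambda\ge\beta n .
\end{equation}
For large $k$ this is the convergence $I_k\to\nu_0$. For each of the remaining $k$, use $p_k(\lambda)\sim\lambda^k/(k!c_0^k)$ and $W\sim c_0/(e\mu)$.

\begin{proof}[Proof of Theorem \ref{divergence.thm}]
Along a subsequence, choose eigenvalues $\lambda$ of ${\bf A}_N$ with $\Re\lambda/N\to\alpha(g)$, and eigenvectors $[\ell_k]_{k=1}^N$ with $\max_k|\ell_k|=1$. Set $\ell_0=0$. We claim that $|\ell_k|\ge C^{-N}$ for some $k\le m$. This is clear if $m=\infty$. If $g$ has degree $D\ge2$, then $\lambda\ell_k=k\sum_{i=0}^Dc_i\ell_{k-1+i}$ for $k+D-1\le N$. Hence
$$|\ell_{k+D-1}|\le\frac{CN}k\max_{j<k+D-1}|\ell_j|,$$
and the claim follows from $\prod_{k\le N}(CN/k)\le(Ce)^N$.

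The functional $\ell(x^j)=\ell_j$ satisfies $\ell\circ L_N=\lambda\ell$. By Cauchy's estimates,
$$e^{T\Re\lambda}|\ell_k|=|\ell(e^{TL_N}x^k)|\le N\max(1,r^{-N})\sup_{x_0\in B_r}|x_{k,N}(T)| .$$
Taking $N$-th roots completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate.thm}]
Write $\Psi\circ\phi_t=\sum_ka_k(t)x^k$ and $n=N+1$. A hat denotes the Laplace transform, and $\|\cdot\|$ now denotes the supremum norm of a vector. For $R<R_\Psi$, Cauchy's estimates and $\partial_t(\Psi\circ\phi_t)=L(\Psi\circ\phi_t)$ bound $a_n$ and $\dot a_n$ by $CR^{-n}$, uniformly in $t$. Hence $\|\hat a_n(\lambda)\|\le CR^{-n}/|\lambda|$ for $\Re\lambda\ge1$. The series that defines $\rho_\Psi$ is $\sum_{n\ge1}\hat a_n(n\mu)w^n$. By Lemma \ref{determinant.lem}, the error vector is
$$\sum_{k\le N}e_k(t)x_0^k+\sum_{k\ge n}a_k(t)x_0^k,\quad{\rm where}\quad\hat e_k=\hat a_n\,p_k/p_n .$$
The function $\theta\ln(r/\rho(\mu/\theta))$ tends to $0$ as $\theta\to0$, locally uniformly in $\mu$. So $\Lambda$ is continuous on $H_0$. For $\Re\mu=\beta>0$, \eqref{twosided} gives
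\begin{equation}\label{ratio}
r^k|p_k(n\mu)/p_n(n\mu)|\le C\sqrt n\,\Lambda(\mu)^n,\quad0\le k\le N .
\end{equation}

\emph{Upper bound.} Let $\Gamma<\Gamma'<\infty$, and choose $r<R<R_\Psi$ with $r/R<\Gamma'$. The sum over $k\ge n$ is $O(\Gamma'^n)$. We invert $\hat e_k$ along $\lambda=n\mu$, $\Re\mu=\beta$. For $|\mu|\ge2C_r$, the Neumann series in \eqref{determinant} gives $\sum_kr^k|p_k/p_n|\le Cnr^n/|\lambda|$, so $\sum_kr^k\|\hat e_k\|\le Cn\Gamma'^n/|\lambda|^2$.

The rest of the line is compact. The subharmonic functions $n^{-1}\ln\|\hat a_n(n\mu)\|$ are locally uniformly bounded above on $H_0$, and their upper limit is $-\ln\rho_\Psi\le\ln(\Gamma/\Lambda)$. By Hartogs' lemma, $\|\hat a_n(n\mu)\|\le(\Gamma'/\Lambda(\mu))^n$ on the compact part for large $n$. With \eqref{ratio},
$$\sum_kr^k\|e_k(t)\|\le Cn^3\,\Gamma'^ne^{\beta nt},\quad t\ge0 .$$
As $\beta>0$ and $\Gamma'>\Gamma$ are arbitrary, $q(T)\le\Gamma$. If we use only $\|\hat a_n\|\le CR^{-n}$ on the compact part, we get
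\begin{equation}\label{apriori}
r^k\|e_k(t)\|\le C_\beta^n\,e^{\beta nt},\quad t\ge0,
\end{equation}
whether or not $\Gamma$ is finite.

\emph{Lower bound.} Let $\sup_Tq(T)<q'<\infty$. For every $T$ and large $N$, Cauchy's estimates give $r^n\|a_n(t)\|\le q'^N$ and $r^k\|e_k(t)\|\le q'^N$ on $[0,T]$. By the first bound, $\sum a_n(t)x^n$ converges locally uniformly for $|x|<r/q'$ and $t\ge0$. By the identity theorem, its first component times $M$ solves \eqref{system}, and its sum is $\Psi\circ\phi_t$. If $m=\infty$, this forces $|\phi_t|\le M$ on that disc. If $m<\infty$, the maps $\phi_t$ are univalent on that disc and uniformly bounded near $0$, so by Koebe's growth theorem they are uniformly bounded on smaller discs. In both cases $r/R_\Psi\le q'$.

Next fix $\mu\in H_0$ and $0<\theta<1$, and let $k=\lfloor\theta n\rfloor$. Split the Laplace integral of $e_k$ at $T$, and use \eqref{apriori} with $\beta=\Re\mu/2$. For large $n$,
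$$r^k\|\hat e_k(n\mu)\|\le Tq'^N+C_\beta^n\,e^{-\beta nT}.$$
For large $T$ the second term is at most $q'^n$. By \eqref{twosided}, $(r^k|p_k/p_n|)^{1/n}$ tends to $\rho(\mu)(r/\rho(\mu/\theta))^\theta$. Taking $n$-th roots and then the supremum over $\theta$ gives $\Lambda(\mu)/\rho_\Psi(\mu)\le q'$. Thus $\Gamma\le\sup_Tq(T)$.

Finally, $z=We^{-\mu W'/W}$ shows that the derivative of $\theta\ln(r/\rho(\mu/\theta))$ in $\theta$ is $\ln(r/|z(\mu/\theta)|)$. If $r\ge\sup_{H_0}|z|$, the supremum in $\Lambda$ is attained at $\theta=1$. Then $\Lambda=r$, and $\rho_\Psi\ge R_\Psi$ gives $\Gamma=r/R_\Psi$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Amini} A. Amini, C. Zheng, Q. Sun and N. Motee, Carleman linearization of nonlinear systems and its finite-section approximations, arXiv:2207.07755.

\bibitem{Boreale} M. Boreale and L. Collodi, New convergence results for Carleman linearization, arXiv:2606.24473.

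\bibitem{BES} A. B\"ottcher, M. Embree and V. I. Sokolov, The spectra of large Toeplitz band matrices with a randomly perturbed entry, \emph{Math. Comp.} 72 (2003), 1329--1348.

\bibitem{BG} A. B\"ottcher and S. M. Grudsky, \emph{Spectral Properties of Banded Toeplitz Matrices}, SIAM, 2005.

\bibitem{Boyer} R. P. Boyer and W. M. Y. Goh, Appell polynomials and their zero attractors, arXiv:0809.1266.

\bibitem{CMS24} P. Chen, N. Motee and Q. Sun, Carleman-Fourier linearization of complex dynamical systems: convergence and explicit error bounds, arXiv:2411.11598.

\bibitem{CMS25} P. Chen, N. Motee and Q. Sun, Beyond Carleman linearization of nonlinear dynamical system: insights from a case study, arXiv:2511.07805.

\bibitem{CSM26} P. Chen, Q. Sun and N. Motee, Second-type Carleman linearization of equivariant dynamical systems with permutation symmetry, arXiv:2612.15962.

\bibitem{Cheon} G.-S. Cheon, T. Forg\'acs, H. Kim and K. Tran, On combinatorial properties and the zero distribution of certain Sheffer sequences, arXiv:2103.01264.

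\bibitem{Das} S. Das, M. Pandita, U. Varetto and J. B. Wang, Contour-integral quantum algorithm for nonlinear dynamics, arXiv:2612.03850.

\bibitem{Duren} P. L. Duren, \emph{Univalent Functions}, Springer, 1983.

\bibitem{Forets} M. Forets and A. Pouly, Explicit error bounds for Carleman linearization, arXiv:1711.02552.

\bibitem{Harris} L. A. Harris, The numerical range of holomorphic functions in Banach spaces, \emph{Amer. J. Math.} 93 (1971), 1005--1019.

\bibitem{Jennings} D. Jennings, K. Korzekwa, M. Lostaglio, A. T. Sornborger, Y. Suba\c{s}\i\ and G. Wang, Quantum algorithms for general nonlinear dynamics based on the Carleman embedding, arXiv:2509.07155.

\bibitem{Liu} J.-P. Liu, H. \O. Kolden, H. K. Krovi, N. F. Loureiro, K. Trivisa and A. M. Childs, Efficient quantum algorithm for dissipative nonlinear differential equations, \emph{Proc. Natl. Acad. Sci. USA} 118 (2021), e2026805118.

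\bibitem{RRS} V. Rabinovich, S. Roch and B. Silbermann, \emph{Limit Operators and Their Applications in Operator Theory}, Birkh\"auser, 2004.

\bibitem{Roman} S. Roman, \emph{The Umbral Calculus}, Academic Press, 1984.

\bibitem{Rudin} W. Rudin, \emph{Function Theory in the Unit Ball of $\C^n$}, Springer, 1980.

\bibitem{Sandstede} B. Sandstede and A. Scheel, Absolute and convective instabilities of waves on unbounded and large bounded domains, \emph{Physica D} 145 (2000), 233--277.

\bibitem{SS} P. Schmidt and F. Spitzer, The Toeplitz matrices of an arbitrary Laurent polynomial, \emph{Math. Scand.} 8 (1960), 15--38.

\bibitem{Wang} K. Wang, Z. Jia, S. Veerapaneni and Z. Ding, Quantum algorithms for nonlinear differential equations via pivot-shifted Carleman linearization, arXiv:2605.20071.

\end{thebibliography}

\end{document}
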